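\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\OPT}{SW_{\mathrm{OPT}}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\ravg}{r_{\text{average}}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}

\title{Average-case Assignment without Knowing the Distribution:\\ Polylogarithmic Bounds for Independent Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the assignment problem, $n$ items are allocated without money to $n$ agents with private unit-range values. Random Priority has a constant average-case approximation ratio on some distributions of independent values. On others it is worse than a mechanism tailored to the distribution by a factor of $\Theta(\sqrt n)$. We ask whether one truthful mechanism can be nearly the best on all of them.

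Suppose that the agents draw their value vectors independently from a common product distribution, so that each item has its own arbitrary value distribution. We give a truthful-in-expectation mechanism that does not know the distribution, and whose average-case ratio is at most $O(\log^8 n)$ times that of the best Bayesian incentive compatible mechanism for the distribution. The mechanism may leave agents unmatched, and we make no claim about its running time. We also prove that every truthful mechanism loses a factor of $(\log n)^{1/2-o(1)}$ on some product distribution. The price of not knowing the distribution is therefore $(\log n)^{\Theta(1)}$. If an agent's values for different items may be correlated, the price is $\Omega(n^{1/3})$.
\end{abstract}

\section{Introduction}
A mechanism without money can learn how much an agent wants an item only by asking her to give up chances of other items. In the \emph{assignment problem}, with $n$ agents, $n$ items and unit-range values, this limitation is severe. Random Priority obtains a $\Theta(1/\sqrt n)$ fraction of the optimal social welfare in the worst case, and this order is the best possible for truthful mechanisms \cite{FFZ}.

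Average-case analysis gives a better picture. Deng, Gao and Zhang \cite{DGZ} proved that Random Priority has a constant \emph{average-case approximation ratio} for uniform values, and asked about general distributions. Gao and Zhang \cite{GZ} obtained the asymptotic bound $1/\mu$ for i.i.d.\ values with mean $\mu$. They also obtained a constant bound for independent values whose means sum to $\Omega(n^2)$ and whose variances sum to $\omega(n)$.

Under these conditions a uniformly random matching already has expected welfare $\Omega(n)$. The choice of mechanism matters much more when high values are rare and some items are more popular than others. The natural question is then which mechanism should be used, and whether the answer depends on details of the distribution that a designer is unlikely to know.

We define the \emph{gap} of a mechanism on a distribution as its average-case ratio divided by the best average-case ratio of a Bayesian incentive compatible mechanism for that distribution. The competitor knows the distribution and may be arbitrarily complicated. Agents are independent and identically distributed, values are unit-range, and mechanisms may leave agents unmatched. We show the following results.
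\begin{itemize}
\item One truthful mechanism has gap $O(\log^8 n)$ on \emph{every} product distribution (Theorem~\ref{thm:main}). No condition is placed on means, variances or tails. The mechanism is not claimed to be computationally efficient.
\item Random Priority, and every other mechanism that uses only rankings, has gap $\Omega(\sqrt n)$ on some product distribution (Theorem~\ref{thm:rp}).
\item Every truthful mechanism has gap $\Omega(\sqrt{\log n}/(\log\log n)^2)$ on some product distribution (Theorem~\ref{thm:lower}).
\item When an agent's values may be correlated, every truthful mechanism has gap $\Omega(n^{1/3})$ on some distribution (Theorem~\ref{thm:corr}).
\end{itemize}
Independence across items thus lowers the price of not knowing the distribution from polynomial to polylogarithmic.

Our mechanism learns from half of the agents and offers menus of lotteries to the others. The difficulty is that $n/2$ samples say little about values that have probability around $1/n$. There are many items, so many agents have such a value, and one unexpected value can send an agent to a lottery that is full of scarce items. The main idea is to put a congestion price on every item and to divide each lottery by the \emph{logarithm} of its price. This costs a logarithmic factor in utility. In return, unexpected values multiply the price of an agent's choice by no more than roughly the total price of the items on which they occur, and this is small on average.

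\subsection{Related Work}
The closest average-case results are \cite{DGZ,GZ} and the work of Caragiannis, Gkatzelis and Homrighausen \cite{CGH}. The latter give a prior-independent ordinal mechanism with the optimal distortion $e/(e-1)$. They allow agent-specific and correlated distributions, but each item must be equally likely to be an agent's favorite. Halpern, Psomas and Zhang \cite{HPZ} study truthful mechanisms for additive agents with i.i.d.\ values. In these two papers no item is more popular than another.

Optimal allocation without money under a known distribution is studied by Ashlagi and Shi \cite{AS} and by Tokarski \cite{Tok}, who shows how mixed bundles can screen agents. Screening by bundles also drives two of our lower bounds. The truthful cardinal mechanisms of \cite{CGG,ACGH} need no prior, but their benchmark is the Nash bargaining solution. Withholding part of an allocation in place of a payment is an idea used in \cite{CGG}.

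Competing with the Bayesian optimal mechanism without knowing the prior is an established goal when payments are available. Examples are Hartline and Roughgarden \cite{HR} for single-parameter money burning and Devanur et al.\ \cite{DHKN} for revenue. Constant approximations to the optimal consumer surplus with several items were found recently \cite{GLT,CLW}, in a model where agents can be charged burnt payments. We know of no earlier subpolynomial guarantee against the optimal mechanism for assignment without money under an arbitrary unknown product distribution.

We borrow several techniques. Learning a product distribution from its marginals appears in \cite{GW,GHTZ}, and learning through robustness in \cite{BCD}. Exponential congestion prices come from online routing \cite{AAP}. Lemma~\ref{lem:bench}(a) is a core--tail argument as in \cite{RW}, and the rationing in Lemma~\ref{lem:rule} follows \cite{Ala}. Our logarithmic discount is related to the discounting argument, attributed to Nisan, that makes priced menus robust to small changes in values \cite{CHK}. Here there are no payments, and the changes may be arbitrarily large.

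\section{Preliminaries}
There are $n$ agents and $n$ items, and $n$ is sufficiently large throughout. A \emph{type} is a vector $v\in[0,1]^n$ with largest entry $1$ and smallest entry $0$. A \emph{profile} $\mathrm A$ lists one type for each agent. A \emph{lottery} is a nonnegative vector $y$ with $\sum_jy_j\le1$, and it gives utility $v\cdot y$. For a set $J$ of items, $y_J$ is $y$ with the entries outside $J$ set to zero, $y(J)=\sum_{j\in J}y_j$, and $\one_J$ is the indicator vector of $J$. Unit vectors are written $\ee_j$.

A mechanism $\M$ measurably maps each profile to one lottery per agent, allocating at most one unit of each item. By the Birkhoff--von Neumann Theorem, such an outcome is a distribution over partial matchings. The mechanism is \emph{truthful} if no agent can raise her utility by misreporting, whatever the others report. Its social welfare $SW_{\M}(\mathrm A)$ is the sum of the utilities, and $\OPT(\mathrm A)\in[1,n]$ is the weight of a maximum matching. \emph{Random Priority} (RP) lets the agents pick their favorite remaining items in a uniformly random order. Its welfare is always at least $1$.

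Types are drawn independently from a distribution $D$. We call $D$ a \emph{product distribution} if the $n$ entries of a type are independent. This is the independent, non-identical model of \cite{GZ} with identically distributed rows, where the preset values $0$ and $1$ are point masses. Unlike \cite{GZ}, we allow agents to stay unmatched. Let
\[
\ravg(\M,D)=\E\left[\frac{\OPT(\mathrm A)}{SW_{\M}(\mathrm A)}\right],\qquad w(\M,D)=\E[SW_{\M}(\mathrm A)].
\]
Let $x^i(v)$ be the expected lottery of agent $i$ when she reports $v$ and the other reports are drawn from $D$. The mechanism is \emph{Bayesian incentive compatible} (BIC) for $D$ if $v\cdot x^i(v)\ge v\cdot x^i(v')$ for all $i$ and all $v,v'$ in some set $V_0$ of probability one. Every truthful mechanism is BIC. We define
\[
r^*(D)=\inf_{\M\text{ BIC for }D}\ravg(\M,D),\qquad \gap(\M,D)=\frac{\ravg(\M,D)}{r^*(D)}.
\]

Throughout, $L=\lceil30\ln n\rceil$, and all hidden constants are absolute. We use the lower-tail inequality for self-bounding functions in the following form.

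\begin{theorem}[Boucheron, Lugosi and Massart \cite{BLM}]\label{thm:blm}
Let $Z_1,\dots,Z_m$ be independent and let $f=\sup_\alpha\sum_jf_{\alpha,j}(Z_j)$, where each $f_{\alpha,j}$ takes values in $[0,t]$. Then $\Pr\{f\le\E f-s\}\le\exp(-s^2/(2t\,\E f))$ for $s>0$. In particular, $\Pr\{f<\E f/2-ty\}\le e^{-y}$ for $y>0$.
\end{theorem}

We also use Chernoff bounds for adapted sequences. If $X_t\in[0,1]$ has conditional mean $\mu_t$ given the past, then each of the inequalities
\begin{equation}\label{eq:chernoff}
\tfrac12\sum_t\mu_t-L\ \le\ \sum_tX_t\ \le\ 2\sum_t\mu_t+L
\end{equation}
fails with probability at most $e^{-L}$. This holds because $\exp\sum(\mu_t/2-X_t)$ and $\exp\sum(X_t-2\mu_t)$ are supermartingales.

The next two lemmas connect the average-case ratio with expected welfare.

\begin{lemma}\label{lem:ratio}
For every $\M$ and $D$, we have $\ravg(\M,D)\ge\E[\OPT]/(16\,w(\M,D))$.
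\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:blm} to $\OPT$ as a function of the $n$ types. With probability at least $1/2$, it is at least $\max\{1,\E[\OPT]/2-1\}\ge\E[\OPT]/4$. By the Cauchy--Schwarz inequality,
\[
\E[\OPT]/16\le\big(\E\sqrt{\OPT}\big)^2\le\ravg(\M,D)\,w(\M,D).\qedhere
\]
\end{proof}

An \emph{admissible rule} for $D$ assigns a lottery $x(v)$ to each type in a set $V_0$ of probability one, such that $v\cdot x(v)\ge v\cdot x(v')$ for all $v,v'\in V_0$, and $\E[x_j(v)]\le1/n$ for all $j$. Its \emph{value} is $n\,\E[v\cdot x(v)]$.

\begin{lemma}\label{lem:rule}
If $D$ has an admissible rule of value $w\ge L^2$, then $\gap(\M,D)=\Omega(w/w(\M,D))$ for every mechanism $\M$.
\end{lemma}
\begin{proof}
Serve the agents in a fixed order, and let $s_{ij}$ be the stock of item $j$ when agent $i$ arrives. If she reports $v$, give her $x_j(v)s_{ij}/(8\,\E s_{ij})$ of each item $j$. By induction $\E s_{ij}\ge7/8$, so this is feasible. Her expected lottery is $x(v)/8$, so the mechanism is BIC.

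Put $\omega_j=n\,\E[v_jx_j(v)]\le1$, so that $\sum_j\omega_j=w$. An agent of type $v$ lowers the weighted stock $\sum_j\omega_js_{ij}$ by at most $\omega\cdot x(v)/7$, and $\E[\omega\cdot x(v)]\le w/n$. By \eqref{eq:chernoff}, with probability at least $1-e^{-L}$ the weighted stock never falls below $w/2$. In that case every agent has conditional expected utility at least $w/(16n)$. By \eqref{eq:chernoff} again, the welfare is $\Omega(w)$ with probability at least $1-2e^{-L}$.

Mix this mechanism equally with the uniform assignment, so that the welfare is always at least $1/2$. We get $r^*(D)\le O(\E[\OPT]/w)+4ne^{-L}$. The last term can be absorbed because $r^*(D)\ge1$. Now apply Lemma~\ref{lem:ratio}.
\end{proof}

\section{Independent Random Values: the Upper Bound}\label{sec:upper}
In this section we describe the mechanism, establish the properties of the competitor that we need, and show that its menu can be made robust to learning errors. Set
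\[
\varepsilon=1/L,\qquad\tau=48L^4/n,\qquad P=5000L^6,
\]
and let $k^*\le L$ be the largest integer with $2^{-k^*}\ge2L\tau$. Cut $[0,1]$ into $L^2$ \emph{bins} at the points $(1+\varepsilon)^{-1},\dots,(1+\varepsilon)^{-(L^2-1)}$. Two numbers $a,a'$ in the same bin satisfy
\begin{equation}\label{eq:bin}
a\le(1+\varepsilon)a'+n^{-3}.
\end{equation}

\subsection{The Mechanism}
The mechanism \emph{Priced Priority} (PP) runs RP with probability $1/2$. Otherwise it orders the agents uniformly at random. The first $\lceil n/2\rceil$ agents form the \emph{sample} and receive nothing. The others take turns. Each item $j$ has a vote count $c_j$, a load $\lambda_j$ and a pick count $s_j$, all initially zero. A turn has five steps.

\begin{enumerate}
\item \emph{Crowded items.} Let $S=\{j:c_j\ge P\}$. The \emph{reduced type} of $v$ is the vector $z$ indexed by $S\cup\{0\}$, with $z_j=v_j$ for $j\in S$ and $z_0=\max_{j\notin S}v_j$. The index $0$ stands for the agent's favorite item outside $S$, with ties broken by index.

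\item \emph{Plausible distributions.} Let $\hat q_j(a)$ be the fraction of the sample whose reduced type has entry $j$ in bin $a$. A product distribution on $[0,1]^{S\cup\{0\}}$ is \emph{plausible} if its bin probabilities $\mu_j(a)$ satisfy $|\sqrt{\mu_j(a)}-\sqrt{\hat q_j(a)}|\le2\sqrt{L/n}$ for all $j$ and $a$.

\item \emph{Prices.} Let $\Phi=\sum_{j=1}^ne^{\lambda_j}$. Put $p_j=\lceil ne^{\lambda_j}/\Phi\rceil$ for $j\in S$, and $p_0=0$. Thus $p_j\le n$ and $\sum_jp_j\le2n$. The \emph{price} of a lottery $y$ is $p\cdot y$. Prices are never paid.

\item \emph{Menus.} A menu is a nonempty compact set of lotteries over $S\cup\{0\}$. A reduced type chooses its best lottery in the menu, with ties broken lexicographically. A menu is \emph{$(k,F)$-safe} if, under every plausible distribution, the expected price of the chosen lottery is at most $P$, and the utility is below $F$ with probability at most $6\cdot2^{-k}$. For each $k=4,\dots,k^*$, select a $(k,F)$-safe menu with the largest possible $F\in\{0,2^{-L},2^{-L+1},\dots,1\}$.

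\item \emph{Choice.} Let $y$ be the average of the agent's choices from these menus. She may instead take a \emph{single} $\sigma_j\ee_j$, for any item $j$, where $\sigma_j=\min\{1,L^5/(s_j+1)\}$. If her best single is strictly better than $y$, she takes it, and its $s_j$ increases by one. Otherwise she takes $y$, and $\lambda_j$ increases by $y_j$ for each $j\in S$. In both cases her favorite item outside $S$ gets one vote. She is allocated the lottery that she took, divided by $5P$.
\end{enumerate}
If some load exceeds $2P$, the mechanism stops and the remaining agents receive nothing.

The menu consisting of the zero lottery is $(k,0)$-safe, so step 4 is always possible. The triple $(S,\hat q,p)$ takes finitely many values, and we fix the selected menus for each of them in advance.

\begin{lemma}\label{lem:truthful}
Priced Priority is feasible and truthful.
\end{lemma}
\begin{proof}
Before the division by $5P$, an item is used to the extent of at most $P$ in the role of index $0$, at most $2P+1$ as a crowded item, and at most $L^5(1+\ln n)$ in singles. The total is below $5P$. For a fixed order, an agent who has a turn gets her best lottery from a set that depends only on earlier reports. Whether she has a turn does not depend on her report either.
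\end{proof}

\subsection{The Competitor}
Fix a product distribution $D$ and a mechanism that is BIC for $D$, with expected welfare $w^*$. Define
\[
x(v)=\frac1{2n}\sum_ix^i(v)+\frac1{2n}\one_{[n]}.
\]
This is an admissible rule of value at least $w^*/2$. Let $\mathcal X$ be the closure of $\{y:0\le y\le x(v)\text{ for some }v\in V_0\}$. It is compact and closed downwards. For $z\ge0$ put $h(z)=\max_{y\in\mathcal X}z\cdot y$. On $V_0$ we have $h(v)=v\cdot x(v)\ge1/(2n)$.

Let $\pi_j=h(\ee_j)$ be the largest share of item $j$ on offer, and let $W(v)=\max_j\pi_jv_j\le h(v)$. Choose quantiles $H_k\in[1/(2n),1]$ with
\[
\Pr\{h(v)<H_k\}\le2^{-k}\le\Pr\{h(v)\le H_k\}.
\]
The next lemma shows why it is enough to match these lower quantiles.

\begin{lemma}\label{lem:bench}
(a) $\E h\le2H_4+14\,\E W$.\quad (b) $\Pr\{\pi_jv_j\ge2H_k\}\le2^{k+1}/(n\pi_j)$ for all $j$ and $k$.
\end{lemma}
\begin{proof}
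(a) Let $t=2\,\E W$, and let $v^\circ$ be $v$ with the entries satisfying $\pi_jv_j>t$ set to zero. By Theorem~\ref{thm:blm}, $h(v)\ge h(v^\circ)\ge\E h(v^\circ)/2-3t$ except with probability $e^{-3}<1/16$. Hence $\E h(v^\circ)\le2H_4+6t$.

Markov's inequality gives $\Pr\{W\le t\}\ge1/2$. Considering the events that exactly one $\pi_jv_j$ exceeds $t$, independence gives $\E W\ge\frac12\sum_j\E[\pi_j(v_j-v_j^\circ)]$. Since $h(v)\le h(v^\circ)+\sum_j\pi_j(v_j-v^\circ_j)$, the claim follows.

(b) The event $h(v-v_j\ee_j)\le H_k$ has probability at least $2^{-k}$ and is independent of $v_j$. If it occurs and $\pi_jv_j\ge2H_k$, then
\[
v_jx_j(v)\ge h(v)-h(v-v_j\ee_j)\ge\pi_jv_j/2,
\]
so $x_j(v)\ge\pi_j/2$. Now use $\E[x_j(v)]\le1/n$.
\end{proof}

\subsection{Safe Menus}
We first show that, up to a constant factor, all learning errors can be modeled by replacing each entry with probability $\tau$.

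\begin{lemma}\label{lem:dom}
Let $\mu$ and $q$ be product distributions of bin vectors with at most $n/(2400L^6)$ entries. Suppose that $|\sqrt{\mu_j(a)}-\sqrt{q_j(a)}|\le4\sqrt{L/n}$ for all $j$ and $a$. Let $\nu$ be the product distribution with $\nu_j(a)=(1-\tau)q_j(a)+\tau/L^2$. Then every function $\varphi$ with values in $[0,B]$ satisfies
\[
\E_\mu\varphi\le e\,\E_\nu\varphi+Be^{1-L}.
\]
\end{lemma}
\begin{proof}
Fix $j$ and write $\rho(a)=\mu_j(a)/\nu_j(a)$. We have
\[
\mu_j(a)\le\Big(1+\frac1{2L}\Big)q_j(a)+(1+2L)\frac{16L}n\le\Big(1+\frac1L\Big)\nu_j(a),
\]
so $\rho(a)\le1+1/L$. Also $\sum_a(\sqrt{q_j(a)}-\sqrt{\nu_j(a)})^2\le\sum_a|q_j(a)-\nu_j(a)|\le2\tau$. Therefore
\[
\sum_a\nu_j(a)(\rho(a)-1)^2\le5\sum_a\Big(\sqrt{\mu_j(a)}-\sqrt{\nu_j(a)}\Big)^2\le5\Big(\frac{32L^3}n+4\tau\Big)\le25\tau.
\]
On $[0,1+1/L]$, Taylor's theorem gives $\rho^{L+1}\le1+(L+1)(\rho-1)+2L^2(\rho-1)^2$. Averaging under $\nu_j$ yields
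\[
\sum_a\mu_j(a)\rho(a)^L\le1+50L^2\tau=1+2400L^6/n.
\]
Multiplying over $j$, we get $\E_\mu[(\mu/\nu)^L]\le e$. So the set where $\mu/\nu>e$ has $\mu$-probability at most $e^{1-L}$, which proves the lemma.
\end{proof}

We can now prove the key lemma.

\begin{lemma}\label{lem:safe}
Consider a turn at which the true distribution of the reduced type is plausible. Let $\ell(y)=\ln(e+p\cdot y)$. Then the menu
\[
\{\ee_0\}\ \cup\ \{\,y/\ell(y):y\in\mathcal X,\ y\text{ is supported on }S\,\}
\]
is $(k,2H_k/L)$-safe for all $k=4,\dots,k^*$. Hence the menu selected for $k$ has $F\ge H_k/L$.
\end{lemma}
\begin{proof}
Note that $1\le\ell(y)\le L/20$ for every lottery. Draw $v$ from $D$, and let $z$ be its reduced type. Independently, let $T\subseteq S\cup\{0\}$ contain each index independently with probability $\tau$. Call $(v,T)$ \emph{good} if $0\notin T$ and $\sum_{j\in T\cap S}v_jx_j(v)\le\varepsilon h(v)$. By Markov's inequality, this fails with probability at most $\tau+\tau/\varepsilon\le2L\tau$.

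Fix a good pair and write $x=x(v)_S$ and $h=h(v)$. Let $z'$ be \emph{any} vector in $[0,1]^{S\cup\{0\}}$ whose entries outside $T$ lie in the same bins as those of $z$. Let $U$ be its utility from the menu. Then $z'_0\le U$, and $z'\cdot y\le U\ell(y)$ for every $y\in\mathcal X$ supported on $S$. Using \eqref{eq:bin} and $2n^{-3}\le\varepsilon h$, we get
\[
h\le z_0+v\cdot x_{S\setminus T}+\varepsilon h\le(1+\varepsilon)(z'_0+z'\cdot x)+2\varepsilon h.
\]
It follows that
\begin{equation}\label{eq:utility}
h\le(1+4\varepsilon)(1+\ell(x))\,U\le LU/2.
\end{equation}

Suppose that $z'$ chooses $y/\ell(y)$. Both $y$ and $y_T$ belong to $\mathcal X$, so
\[
U\ell(y)=z'\cdot y_{S\setminus T}+z'\cdot y_T\le(1+2\varepsilon)h+U\ell(y_T).
\]
Substituting the first bound in \eqref{eq:utility} and dividing by $U>0$ gives
\[
\ell(y)\le(1+7\varepsilon)(1+\ell(x))+\ell(y_T)\le2+\ell(x)+\ell(y_T).
\]
After exponentiating, we see that the price of the chosen lottery is at most
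\begin{equation}\label{eq:price}
e^2\,(e+p\cdot x)\,(e+p(T)).
\end{equation}
This bound also holds if $z'$ chooses $\ee_0$. Since $v$ and $T$ are independent, the expectation of \eqref{eq:price} is at most $e^2(e+2)(e+2\tau n)=O(L^4)$.

Now take any plausible distribution. Let $\mu$ be the law of its bin vector, and let $q$ be the true law. Since $|S|\le n/(2P)$, Lemma~\ref{lem:dom} applies. A draw from $\nu$ is obtained from the bins of $z$ by replacing the entries in $T$ with uniformly random bins.

Let $\varphi$ be the supremum of the price of the chosen lottery over all $z'$ with a given bin vector. It is bounded by \eqref{eq:price} for good pairs, and by $n$ always. So the expected price under the plausible distribution is at most
\[
e\big(O(L^4)+2L\tau n\big)+ne^{1-L}=O(L^5)\le P.
\]
Next let $\varphi$ indicate that some $z'$ with the given bin vector has utility below $2H_k/L$. By \eqref{eq:utility}, $\varphi=0$ when the pair is good and $h(v)\ge H_k$. So the probability of such a utility is at most $e(2^{-k}+2L\tau)+e^{1-L}\le6\cdot2^{-k}$.

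Finally, the interval $[H_k/L,2H_k/L]$ contains one of the permitted values of $F$.
\end{proof}

These lemmas give the main theorem.

\begin{theorem}\label{thm:main}
Priced Priority is truthful and does not depend on the distribution. Let $D$ be any product distribution of unit-range types, and let $w^*$ be the expected welfare of any mechanism that is BIC for $D$. With probability at least $1-n^{-3}$ over the profile,
\[
SW_{\mathrm{PP}}(\mathrm A)=\Omega(w^*/\log^8n).
\]
Moreover, $\gap(\mathrm{PP},D)=O(\log^8n)$.
\end{theorem}
\begin{proof}
Truthfulness is Lemma~\ref{lem:truthful}. Consider the branch that does not run RP, and fix the order. Call a turn \emph{sound} if the mechanism has not stopped, and the true distribution of the reduced type is plausible at this turn and at all earlier ones. Soundness is determined before the current agent's type is drawn.

\emph{Step 1: all turns are sound with high probability.} Votes depend only on the types of the agents outside the sample, and not on their choices. So the successive sets $S$, continued past a possible stop, are independent of the sample. For a fixed $S$, the reduced type has independent entries.

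Let $N=\lceil n/2\rceil$. By the Chernoff and Bernstein bounds, the empirical frequency $\hat q$ of a bin of probability $q$ satisfies
\[
q-\sqrt{2qL/N}\le\hat q\le q+\sqrt{2qL/N}+L/N
\]
except with probability $2e^{-L}$. These inequalities imply $|\sqrt q-\sqrt{\hat q}|\le2\sqrt{L/n}$. By a union bound, the true distribution is plausible at every turn except with probability $n^{-10}$.

At a sound turn, $\Phi$ grows by at most $2\sum_{j\in S}e^{\lambda_j}y_j\le2\Phi\,(p\cdot y)/n$. The conditional expectation of this is at most $2\Phi P/n$. There are at most $n/2$ turns, so after the last sound turn $\E\Phi\le ne^P$. A load above $2P$ therefore arises at a sound turn with probability at most $ne^{-P}$.

\emph{Step 2: the singles stay large.} Condition on the past at a sound turn. Let $g(v)$ be the utility of the averaged lottery $y$. It is a monotone and positively homogeneous function on nonnegative vectors. At most $L$ menus are averaged, so Lemma~\ref{lem:safe} gives
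\begin{equation}\label{eq:quant}
\Pr\{L^2g(v)<H_k\}\le6\cdot2^{-k}\qquad(4\le k\le k^*).
\end{equation}

Fix an item $j$ and put $\sigma=\pi_j/(2L^2)$. If $\sigma_j\le\sigma$, the agent takes the single $j$ only when $\sigma v_j>g(v)$. By monotonicity and homogeneity, this event is preserved when $v_j$ increases. Let $v'$ be $v$ with entry $j$ resampled. Since $v$ and $v'$ are exchangeable,
\[
\Pr\{\sigma v_j>g(v)\}\le2\Pr\{\sigma v'_j>g(v'),\ v'_j\ge v_j\}\le2\Pr\{\pi_jv'_j>2L^2g(v)\}.
\]
Here $v'_j$ is independent of $v$. Split according to the position of $L^2g(v)$ among $H_4\ge\dots\ge H_{k^*}$. By \eqref{eq:quant} and Lemma~\ref{lem:bench}(b), the last probability is at most
\[
\Pr\{\pi_jv_j\ge2H_4\}+\sum_{k=4}^{k^*-1}6\cdot2^{-k}\Pr\{\pi_jv_j\ge2H_{k+1}\}+6\cdot2^{-k^*}
=O\Big(\frac{L}{n\pi_j}+L\tau\Big)=O\Big(\frac{L^5}{n\pi_j}\Big).
\]
By \eqref{eq:chernoff}, except with probability $e^{-L}$ the single $j$ is taken $O(L^5/\pi_j)$ times at sound turns with $\sigma_j\le\sigma$. It is taken at most $2L^7/\pi_j$ times while $\sigma_j>\sigma$. Hence $s_j+1\le3L^7/\pi_j$, and so $\sigma_j\ge\pi_j/(3L^2)$, at all sound turns. This holds for all $j$ together except with probability $ne^{-L}$.

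\emph{Step 3: welfare.} At a sound turn with these shares, the agent's utility before the division by $5P$ is at least $\max\{g(v),W(v)/(3L^2)\}$. By \eqref{eq:quant} with $k=4$ and Lemma~\ref{lem:bench}(a), its conditional expectation is
\[
\Omega\big((H_4+\E W)/L^2\big)=\Omega(\E h/L^2)=\Omega\big(w^*/(nL^2)\big).
\]
Suppose that $w^*\ge L^4$. By \eqref{eq:chernoff} and the first two steps, the welfare for the fixed order is $\Omega(w^*/(L^2P))=\Omega(w^*/L^8)$ except with probability $n^{-5}$. By Markov's inequality, outside a set of profiles of probability $2n^{-5}$, this bound holds for at least half of the orders.

The RP branch guarantees $SW_{\mathrm{PP}}\ge1/2$ on every profile, which covers the case $w^*<L^4$. This proves the welfare bound. It also gives
\[
\ravg(\mathrm{PP},D)\le O(L^8)\,\frac{\E[\OPT]}{w^*}+2n\cdot n^{-3}.
\]
By Lemma~\ref{lem:ratio}, this is at most $O(L^8)$ times the average-case ratio of the competitor.
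\end{proof}

\section{Independent Random Values: Lower Bounds}
In the constructions of this section and the next, one item $\top$ has value $1$ for everybody. Items that are not mentioned have value $0$. We begin with mechanisms that use only the agents' rankings.

\begin{theorem}\label{thm:rp}
There is a product distribution on which every ordinal mechanism, including Random Priority, has gap $\Omega(\sqrt n)$.
\end{theorem}
\begin{proof}
Take $m=\lfloor\sqrt n\rfloor$ special items. Each special value is uniform on $[1/2,1)$ with probability $1/n$, and uniform on $(0,n^{-2})$ otherwise. Give a type her best special item if its value is at least $1/2$, and give her $\ee_\top/n$ otherwise. This rule is admissible and has value $\Omega(m)$.

The ranking of i.i.d.\ continuous values is independent of their maximum. So, given all the rankings, each special value has conditional expectation at most $m/n+n^{-2}$. An ordinal mechanism therefore has expected welfare at most $1+m(m/n+n^{-2})\le3$. Apply Lemma~\ref{lem:rule}.
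\end{proof}

We now turn to arbitrary truthful mechanisms. The construction has a chain of increasingly scarce blocks $C_1,\dots,C_d$. The competitor keeps agents away from $C_i$ by offering them an item of $C_{i-1}$ together with a subsidy from a plentiful block $B_i$. Some plentiful items are \emph{tainted}, which means that they occasionally have a higher value. The competitor leaves these items out of the subsidies. A mechanism that does not know the distribution cannot rule out that any given item is tainted.

Let $d$ be the largest even integer not exceeding $\sqrt{\ln n}/\ln\ln n$, and put
\[
K=4\lceil250\,d\ln d\rceil,\qquad c=\frac1K,\qquad\lambda=10\ln d,\qquad\gamma=\frac{6c\lambda}d=\Theta(d^{-2}),\qquad u_i=n^{-1/2}d^{-10i}.
\]
The blocks $B_1,\dots,B_d$ have $\beta=\lceil2\gamma n\rceil$ items each, and $B$ is their union. Block $C_i$ has $m_i$ items.

Let $X_i$ be a random $0/1$ vector supported on $B_i$, with independent entries of mean $1/\beta$. Let $Y_i$ be such a vector on $C_i$, with entries of mean $K/m_i$, and let $Y_0=0$. Primes and superscripts in parentheses denote independent copies. Define the independent \emph{layers}
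\[
z^0=\sum_{k=1}^dX_k,\qquad z^i=\frac8K\sum_{t=1}^KX_i^{(t)}+(i-1)Y'_{i-1}+iY_i\quad(1\le i\le d).
\]
The sizes are defined recursively by
\[
q_i=\Pr\{z^0=\dots=z^{i-1}=0\},\qquad m_i=\lceil nq_id^{-20d}\rceil.
\]
Since $dK=o(\ln n)$, induction gives $q_i\ge e^{-O(dK)}=n^{-o(1)}$ and $m_i=n^{1-o(1)}$. All blocks together contain $o(n)$ items.

Let $T\subseteq B$ be the set of tainted items, and call the other items of $B$ \emph{clean}. A type from $D_T$ is drawn in three stages, with all choices independent.
\begin{itemize}
\item Start with $\ee_\top+\sum_{i=0}^du_iz^i$.
\item For each $j\in T$ and $i=1,\dots,d$, add $8u_i$ to $v_j$ with probability $\rho=1/(2dn)$. We call this a \emph{bump of index $i$}.
\item For each $j\in C_d$, replace $v_j$ by $1$ with probability $1/n$. If this happens for some $j$, the type is a \emph{fan}.
\end{itemize}
Each $D_T$ is a product distribution with finite support. For $i\ge1$, the layers and bumps of index at least $i$ contribute at most $3du_i$ to any entry. Call $T$ \emph{balanced} if it contains between $45\%$ and $55\%$ of each block $B_i$.

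\begin{lemma}\label{lem:aware}
If $T$ is balanced, then $D_T$ has an admissible rule of value at least $cm_d/2$.
\end{lemma}
\begin{proof}
Consider the following lotteries.
\begin{itemize}
\item \emph{Spread options:} $\gamma\one_Z$, where $Z\subseteq B$ and $|Z|=d/2$.
\item \emph{Block options:} $2c\one_Z$, where $Z$ lies in one block $B_k$ and $|Z|\le K/4$.
\item \emph{Chain options of index $i$}, for $1\le i\le d$: $c(\ee_j+\one_Z)$, where $j\in C_i$ and $Z$ is a set of at most $K/4$ clean items of $B_{i+1}$. For $i=d$, the set $Z$ is empty.
\end{itemize}
Let $x(v)$ be the average of the best options of $v$. No type prefers the lottery of another type. By symmetry, the demand $\E[x_j(v)]$ is constant on each $C_i$, and on the clean part and the tainted part of each $B_i$.

A fan takes a share $c$ of items in $C_d$ that she values at $1$. So the rule has value at least $cm_d/2$, and fans contribute at most $c/n$ to the demand for any item. It remains to bound the demand of the other types.

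\emph{Items of $B$.} Except with probability $O(d^{-9})$, the support of $z^0$ has at least $d/2$ items in total and at most $\lambda$ in each block. A spread option inside this support is then worth at least $3c\lambda u_0$. Every block or chain option is worth at most $2c(\lambda u_0+3dKu_1)$, which is less. So such a type takes only items in the support of $z^0$, each with share at most $\gamma$. The demand for an item of $B$ is therefore at most
\[
\frac\gamma\beta+\frac{O(d^{-9})}{0.45\beta}\le\frac{2\gamma}\beta\le\frac1n.
\]

\emph{Items of $C_i$.} Consider a chain option $c(\ee_j+\one_Z)$ of index $i$. Suppose first that $z^0_{j'}=1$ for some $j'$. The block options $2c\one_Z$ and $2c\ee_{j'}$ have average value at least $c(v\cdot\one_Z+u_0)$. Since $v_j<u_0$, one of them is strictly better than the chain option.

Now suppose that $z^0=0$. The chain option is worth at most $c(iu_i+(d+2K)u_{i+1})<c(i+1)u_i$. There is a strictly better option in each of the following two cases.
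\begin{itemize}
\item Some $z^k$ with $1\le k<i$ is nonzero. Then some item in the blocks has value at least $8u_{i-1}/K>(i+1)u_i$, and it is offered with share at least $c$.
\item The layer $z^i$ is positive on at least $K/4$ clean items of $B_i$, and either $i=1$ or $Y'_{i-1}\ne0$. Then a chain option of index $i-1$, or a block option if $i=1$, is worth at least $c((i-1)u_i+2u_i)$.
\end{itemize}
The number of clean items of $B_i$ on which $z^i$ is positive is binomial with mean at least $0.4K$. So the second case fails with probability at most $e^{-K/40}+e^{-K}\le2d^{-25d}$, independently of the earlier layers. Types that are not fans therefore contribute at most $2q_id^{-25d}/m_i\le1/(2n)$ to the demand for an item of $C_i$.
\end{proof}

\begin{lemma}\label{lem:blind}
Let $T$ contain each item of $B$ independently with probability $1/2$. Every truthful mechanism $\M$ satisfies $\E_T[w(\M,D_T)]=O(\gamma m_d)$.
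\end{lemma}
\begin{proof}
Choose an agent uniformly at random, draw $T$, and draw the other agents' types from $D_T$. Let $\xi(v)$ be the lottery that she gets by reporting $v$, where $v$ ranges over the finite union of the supports of all the $D_T$. Put
\[
\bar x(v)=\E[\xi(v)],\qquad g(z)=\E\big[\max_v z\cdot\xi(v)\big].
\]
The function $g$ is convex, monotone and positively homogeneous, and $z\cdot\bar x(v)\le g(z)\le\max_jz_j$ for $z\ge0$. Truthfulness gives $g(v)=v\cdot\bar x(v)$. For $0\le i\le d$ define
\[
a_i=\E\,g\Big(iY_i+8\sum_{k>i}X_k\Big).
\]
We will show that $a_0=O(d\gamma)$ and that $a_i\le a_{i-1}+d^{-8}$ for $i\ge1$.

Condition on the chosen agent and on all draws of the other agents, including their bumps. The events $j\in T$ remain independent. Each has probability at least $1/3$, because $(1-\rho)^{dn}\ge1/2$. So for any $R\subseteq B$ and any index $i$, the chosen agent has bumps of index $i$ on $R$ and no other bumps with conditional probability at least $\frac12(\rho/3)^{|R|}$. Independently, she is not a fan with probability at least $1/2$. Also, without conditioning, her expected allocation of each item is at most $1/n$.

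First take $v=\ee_\top+\sum_iu_iz^i$, with no bumps. The case $R=\emptyset$ gives $\E[\bar x_j(v)]\le4/n$ for all $j$. Since $u_0g(z^0)\le g(v)=v\cdot\bar x(v)$, we get
\[
a_0\le8\Big(\frac4{nu_0}+\frac{4d\beta}n+3d^{-9}\Big)=O(d\gamma).
\]

For $i\ge1$, consider the random \emph{test type}
\[
v=\ee_\top+\sum_{k\ge i}u_kz^k+8u_i\sum_{k>i}X_k.
\]
Its layers below $i$ vanish, and its bumps have index $i$ and lie on the support $R$ of $\sum_{k>i}X_k$. Let $G$ be the event $|R|\le3d$. It fails with probability at most $e^{-d}$.

A given set $R$ has probability at most $\beta^{-|R|}$ under the test distribution, and $\rho\beta/3\ge d^{-4}$. So on $G$, the conditional distribution of the agent's actual draws is at least $q_id^{-12d}/4$ times the test distribution, whatever the draws of the other agents. Consequently,
\begin{equation}\label{eq:test}
\E[\one_G\,\bar x_j(v)]\le\frac{4d^{12d}}{nq_i}\qquad\text{for every item }j.
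\end{equation}

Let $z'=z^i-iY_i+8\sum_{k>i}X_k$. This vector is the average over $t$ of $(i-1)Y'_{i-1}+8X_i^{(t)}+8\sum_{k>i}X_k$. By convexity, $\E g(z')\le a_{i-1}$. Moreover,
\[
g\Big(iY_i+8\sum_{k>i}X_k\Big)\le\frac{v\cdot\bar x(v)}{u_i}\le g(z')+\frac{\bar x_\top(v)}{u_i}+d\sum_{j\in C_i}\bar x_j(v)+3d^{-9}.
\]
On $G$ we use this inequality with \eqref{eq:test}. Outside $G$ the left side is at most $d$. Hence
\[
a_i\le a_{i-1}+n^{-1/2+o(1)}+8d^{1-8d}+3d^{-9}+de^{-d}\le a_{i-1}+d^{-8}.
\]

It follows that $\E g(Y_d)=a_d/d=O(\gamma)$. With probability at least $1/2$ the vector $Y_d$ is nonzero, and a random item of its support is then uniform in $C_d$. By monotonicity, $\sum_{j\in C_d}g(\ee_j)=O(\gamma m_d)$.

Each agent values $j\in C_d$ at $1$ with probability $1/n$, independently of the other agents. These values therefore contribute at most $\sum_{j\in C_d}g(\ee_j)$ to the expected welfare. All other values contribute at most $1+2nu_0=O(\sqrt n)=o(\gamma m_d)$.
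\end{proof}

\begin{theorem}\label{thm:lower}
For every truthful mechanism $\M$ there is a product distribution $D$ of unit-range types with
\[
\gap(\M,D)=\Omega\big(\sqrt{\log n}/(\log\log n)^2\big).
\]
\end{theorem}
\begin{proof}
A random $T$ is balanced with probability $1-o(1)$. By Lemma~\ref{lem:blind}, some balanced $T$ has $w(\M,D_T)=O(\gamma m_d)$. By Lemmas~\ref{lem:rule} and~\ref{lem:aware}, the gap on $D_T$ is $\Omega(c/\gamma)=\Omega(d/\ln d)$.
\end{proof}

\section{Correlated Random Values}
In this section the agents are still independent and identically distributed, but the entries of a type may be correlated.

\begin{theorem}\label{thm:corr}
For every truthful mechanism $\M$ there is a distribution $D$ of unit-range types with $\gap(\M,D)=\Omega(n^{1/3})$.
\end{theorem}
\begin{proof}
Let $p$ be the power of two in $(n^{1/3}/2,n^{1/3}]$, and identify $p^2$ items with the plane $\mathbb F_p^2$. A \emph{curve} is the graph of a polynomial of degree at most $9$. Distinct curves share at most $9$ points. Group together the curves whose polynomials differ by a constant. This gives $p^9$ classes, each of which partitions the plane. Mark a uniformly random half of the classes.

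Given the marking, a type is \emph{keen} with probability $p^2/n$. She then has value $1$ on a uniformly random marked curve. Otherwise she has value $\eta=p/(9n)$ on a uniformly random unmarked curve.

Give a keen type the uniform lottery on her curve, and give every other type $\ee_\top/n$. A type that is not keen values the lottery of a keen type at no more than $9\eta/p=1/n$. Each point of the plane has demand exactly $1/n$. So the rule is admissible and has value at least $p^2$.

Now consider a random agent in $\M$. Given the other reports, let $\varphi(C)$ be the largest total probability on a curve $C$ that she can obtain by reporting a type of either form, on any curve. Let $y_1$ and $y_2$ be the expectations of $\varphi$ at her own curve when she is keen and when she is not.

The other types reveal at most $n$ classes. Conditionally on those types, and whether or not she is keen, her class is among the revealed ones with probability at most $2n/p^9$. Otherwise, by symmetry, her curve is uniform over the remaining classes. Hence $|y_1-y_2|=O(n^{-2})$.

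By truthfulness, an agent who is not keen has utility at least $\eta\varphi(C)$, where $C$ is her curve. Such agents have total utility at most $1+\eta p^2\le2$ on every profile. So $(n-p^2)\eta y_2\le2$, which gives $y_2=O(1/p)$.

Averaged over the marking, the expected welfare of $\M$ is at most $3+p^2y_1=O(p)$. Fix a marking for which this bound holds, and apply Lemma~\ref{lem:rule}.
\end{proof}

\section{Conclusion}
For identically distributed agents with independent unit-range values, and with unmatched agents allowed, we have shown that
\[
(\log n)^{1/2-o(1)}\ \le\ \inf_{\M\text{ truthful}}\ \sup_{D\text{ product}}\ \gap(\M,D)\ \le\ O(\log^8n).
\]
The corresponding supremum for Random Priority is $\Theta(\sqrt n)$. Priced Priority runs Random Priority half of the time, so it also keeps the worst-case ratio $O(\sqrt n)$.

Neither independence across items nor the common distribution can simply be dropped. The first is needed by Theorem~\ref{thm:corr}. Without the second, every fixed profile counts as a distribution and has $r^*=1$. The gap then becomes the worst-case ratio, which is polynomial.

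Several problems remain open. The exact power of the logarithm lies between $1/2$ and $8$. Our menus are selected by an existence argument, and we do not know whether a polylogarithmic gap can be achieved in polynomial time. We also do not know what happens when both the mechanism and its competitor must match every agent.

\begin{thebibliography}{99}
\bibitem{ACGH} R. Abebe, R. Cole, V. Gkatzelis and J. D. Hartline. A truthful cardinal mechanism for one-sided matching. In \emph{SODA}, 2020.
\bibitem{Ala} S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. \emph{SIAM Journal on Computing}, 43(2), 2014.
\bibitem{AS} I. Ashlagi and P. Shi. Optimal allocation without money: An engineering approach. \emph{Management Science}, 62(4), 2016.
\bibitem{AAP} B. Awerbuch, Y. Azar and S. Plotkin. Throughput-competitive on-line routing. In \emph{FOCS}, 1993.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. A sharp concentration inequality with applications. \emph{Random Structures and Algorithms}, 16(3), 2000.
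\bibitem{BCD} J. Brustle, Y. Cai and C. Daskalakis. Multi-item mechanisms without item-independence: Learnability via robustness. In \emph{EC}, 2020.
\bibitem{CLW} Y. Cai, Y. Li and J. Wu. Artificial currency and separate selling: A constant approximation for consumer surplus. arXiv:2611.14509, 2026.
\bibitem{CGH} I. Caragiannis, V. Gkatzelis and S. Homrighausen. The distortion of prior-independent $b$-matching mechanisms. arXiv:2602.11404, 2026.
\bibitem{CHK} S. Chawla, J. D. Hartline and R. Kleinberg. Algorithmic pricing via virtual valuations. In \emph{EC}, 2007.
\bibitem{CGG} R. Cole, V. Gkatzelis and G. Goel. Mechanism design for fair division. In \emph{EC}, 2013.
\bibitem{DGZ} X. Deng, Y. Gao and J. Zhang. Smoothed and average-case approximation ratios of mechanisms: Beyond the worst-case analysis. In \emph{MFCS}, 2017.
\bibitem{DHKN} N. Devanur, J. D. Hartline, A. Karlin and T. Nguyen. Prior-independent multi-parameter mechanism design. In \emph{WINE}, 2011.
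\bibitem{FFZ} A. Filos-Ratsikas, S. K. S. Frederiksen and J. Zhang. Social welfare in one-sided matchings: Random priority and beyond. In \emph{SAGT}, 2014.
\bibitem{GZ} Y. Gao and J. Zhang. Average-case analysis of the assignment problem with independent preferences. In \emph{IJCAI}, 2019.
\bibitem{GLT} K. Goldner, T. Lundy and T. Tsilivis. A constant-factor approximation to multidimensional consumer utility. arXiv:2610.10516, 2026.
\bibitem{GW} Y. A. Gonczarowski and S. M. Weinberg. The sample complexity of up-to-$\varepsilon$ multi-dimensional revenue maximization. \emph{Journal of the ACM}, 68(3), 2021.
\bibitem{GHTZ} C. Guo, Z. Huang, Z. G. Tang and X. Zhang. Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem. In \emph{COLT}, 2021.
\bibitem{HPZ} D. Halpern, A. Psomas and S. Zhang. Truthful fair division under stochastic valuations. arXiv:2602.12359, 2026.
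\bibitem{HR} J. D. Hartline and T. Roughgarden. Optimal mechanism design and money burning. In \emph{STOC}, 2008.
\bibitem{RW} A. Rubinstein and S. M. Weinberg. Simple mechanisms for a subadditive buyer and applications to revenue monotonicity. In \emph{EC}, 2015.
\bibitem{Tok} F. Tokarski. Targeting without transfers. arXiv:2602.00487, 2026.
\end{thebibliography}

\end{document}
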